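# Weak convergence of degenerate U-processes of every order under the optimal absolute regularity condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limit theory of U-processes of mixing data has mostly treated the canonical terms of Hoeffding's decomposition as remainders. We determine their exact order and their limit. The observations form a stationary absolutely regular sequence in a Polish space, so they may be curves. The kernels, of any order $m$, are merely measurable and range over a VC-type class with a product envelope $F^{\otimes m}$. Let $Q$ be the quantile function of $F$. We prove that the canonical U-process and the sequential V-process converge weakly to Gaussian chaos processes when $\sum_k\int_0^{\beta(k)}Q^2(u)\,du<\infty$. For bounded kernels this reads $\sum_k\beta(k)<\infty$. This is the condition of the ordinary central limit theorem. It does not depend on $m$, and no weaker condition on the pair $(\beta,Q)$ suffices. Under the same assumptions, a block multiplier bootstrap is valid for the V-process. Applications include degenerate kNN conditional U-processes with a number of neighbors proportional to the sample size, tests with discontinuous kernels, and change-point statistics.

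**Keywords:** degenerate U-statistics; U-processes; absolute regularity; Wiener chaos; VC-classes; maximal coupling; functional data; bootstrap

**Mathematics Subject Classification:** 60F05, 60F17, 60G10, 62G09, 62G20

## 1. Introduction and motivations

Hoeffding [18] studied the U-statistic

$$U_n(h)=\frac{(n-m)!}{n!}\sum_{\mathbf i\in I_n^m}h(Z_{i_1},\dots,Z_{i_m}),$$

where $I_n^m$ is the set of $m$-tuples of distinct indices, by splitting it into canonical terms of orders $1,\dots,m$. For independent observations, the term of order $p$ has size $n^{-p/2}$ and a limit in the $p$-th Wiener chaos [12, 22]. These limits matter whenever the linear term vanishes, as it does under the null hypothesis of many omnibus tests. Arcones and Giné [2] made them uniform over classes of kernels; see [8].

For absolutely regular sequences, most work concerns the linear term. Yoshihara [26] proved asymptotic normality, and Giraudo [16] has recently obtained sharp conditions and functional versions. Arcones and Yu [3] treated bounded VC-classes. They showed that the higher terms are $o_{\mathbb P}(n^{-1/2})$ when $k^r\beta(k)\to0$ for some $r>1$.

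Bouzebda and Nezzal [5] follow this route in their study of kNN versions of Stute's conditional U-statistics [23] for functional data. Their Lemma 8.16 discards the canonical terms under the same rate. Their Remark 4.8 identifies the obstacle to going further: the symmetrization and maximal inequalities of the independent theory do not apply directly.

Degenerate limits under dependence are known for a single kernel with additional structure. Examples are a well-behaved orthogonal expansion [4, 13], Lipschitz continuity or positive definiteness [19, 20], and membership in a projective tensor product [9]. Without such structure, the usual tool is a second moment bound [1]. For bounded kernels it requires $\sum_k k^{m-1}\beta(k)<\infty$, a rate that worsens with the order.

For $m=1$ the optimal condition is known. Doukhan, Massart and Rio [11] found it for sums, and Rio [21] treated empirical processes under uniform entropy conditions.

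### 1.1. Paper contribution

We show that the condition for $m=1$ suffices for every $m$, for VC-type classes with a product envelope. We assume no continuity, spectral expansion, joint density or Markov property. To our knowledge the limit theorem is new even for a single bounded measurable kernel of order two.

The main step is a local maximal inequality (Theorem 3.1). It gives the chaos limits (Theorems 4.1 and 4.2), the joint limit of all Hoeffding terms (Corollary 4.3) and the bootstrap (Theorem 6.1). Theorem 4.4 shows that the condition is optimal.

The proof has three parts.

1. A polarization identity reduces the problem to independent blocks, without discarding any observation.
2. A hierarchical coupling writes each block as a sum of much shorter independent pieces, plus a random measure whose total variation is small in mean square.
3. A single chaos inequality handles tensor products of these two kinds of terms.

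### 1.2. Paper organization

Section 2 gives the framework and conditions. Sections 3 and 4 state the main results. Section 5 contains applications, Section 6 the bootstrap, and Section 7 concluding remarks. The theorems are proved in Section 8 and the lemmas in Appendix A. Appendix B states the external results that we use.

## 2. The framework

### 2.1. Generality on the model

Let $(Z_i)_{i\in\mathbb Z}$ be strictly stationary, with law $P$ on a Polish space $\mathcal Z$. For a signed measure $\mu$, write $|\mu|$ for its variation, $\|\mu\|$ for the mass of $|\mu|$, and $\mu f$ or $\mu(f)$ for $\int f\,d\mu$. Set $\beta(0)=1$ and

$$\beta(k)=\tfrac12\big\|\mathcal L\big((Z_i)_{i\le0},(Z_i)_{i\ge k}\big)-\mathcal L\big((Z_i)_{i\le0}\big)\otimes\mathcal L\big((Z_i)_{i\ge k}\big)\big\|,\qquad k\ge1 .$$

Let $\nu_{n,t}=n^{-1/2}\sum_{i\le nt}(\delta_{Z_i}-P)$ and $\nu_n=\nu_{n,1}$. For $\mathbf t\in[0,1]^m$ and a kernel $h$ on $\mathcal Z^m$, define

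$$V_n(\mathbf t,h)=(\nu_{n,t_1}\otimes\cdots\otimes\nu_{n,t_m})h,\qquad W_n(h)=n^{-m/2}\sum_{\mathbf i\in I_n^m}\Big(\bigotimes_{u=1}^m(\delta_{Z_{i_u}}-P)\Big)h .$$

A kernel is *canonical* if its $P$-integral in each variable vanishes for all values of the other variables. For such a kernel, $W_n(h)=n^{-m/2}\sum_{\mathbf i\in I_n^m}h(Z_{i_1},\dots,Z_{i_m})$. Kernels are defined everywhere, because the law of $(Z_0,Z_k)$ may be singular with respect to $P\otimes P$.

**Definition 2.1.** A class of functions bounded by $1$ is *of type $(A,v)$* if, for every probability measure $\pi$ and every $\varepsilon\in(0,1]$, its $\varepsilon$-separated subsets in $L_2(\pi)$ have at most $(A/\varepsilon)^v$ elements.

### 2.2. Conditions and comments

Fix a measurable function $F:\mathcal Z\to[1,\infty)$ and put

$$\bar h(z_1,\dots,z_m)=\frac{h(z_1,\dots,z_m)}{F(z_1)\cdots F(z_m)},\qquad Q(u)=\inf\{x:P(F>x)\le u\}.$$

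**(C.1) On the class of kernels.** The class $\{\bar h:h\in\mathscr H\}$ is bounded by $1$ and of type $(A,v)$. Every $h\in\mathscr H$ is the pointwise limit of a sequence from a fixed countable subclass.

**(C.2) On the dependence.**

$$\sum_{k\ge0}\int_0^{\beta(k)}Q^2(u)\,du<\infty .$$

**Comments.** Condition (C.1) holds for a single measurable kernel with $|h|\le F^{\otimes m}$. It also holds for every pointwise measurable VC-subgraph class with this envelope [24, Theorem 2.6.7].

For bounded $F$, (C.2) is $\sum_k\beta(k)<\infty$. If $PF^p<\infty$ for some $p>2$, it follows from $\sum_k k^{2/(p-2)}\beta(k)<\infty$. Under geometric mixing it follows from $P(F^2\log F)<\infty$. See [11] for these implications.

## 3. A uniform maximal inequality

Let $\Lambda$ be a symmetric finite measure on $\mathcal Z^2$, with marginal $\Lambda^1$. Define a measure on $\mathcal Z^m$ by

$$\lambda[\Lambda]=\sum_\sigma\Lambda^{\otimes\sigma}\otimes(\Lambda^1)^{\otimes(m-2|\sigma|)} .$$

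Here $\sigma$ runs over the sets of disjoint pairs in $\{1,\dots,m\}$, including the empty set. Each pair carries $\Lambda$ and each remaining coordinate carries $\Lambda^1$. Also let

$$\omega(\delta)=\int_0^{\delta\wedge1}\big(1+\log(1/x)\big)^{m/2}\,dx .$$

The next result does not require stationarity.

**Theorem 3.1.** *Let $\beta$ and $Q\ge1$ be nonincreasing, with $\beta(0)=1$, and let them satisfy (C.2). Suppose that the absolute regularity coefficients of $Z_1,\dots,Z_n$ are at most $\beta(k)$ at lag $k$, and that the quantile function of each $F(Z_i)$ is at most $Q$. Let $P_i$ and $P_{ij}$ be the laws of $Z_i$ and $(Z_i,Z_j)$, and put*

$$\nu_n=\frac1{\sqrt n}\sum_{i=1}^n(\delta_{Z_i}-P_i),\qquad \Lambda_n=\frac1n\sum_{i,j=1}^n(F\otimes F)\cdot|P_{ij}-P_i\otimes P_j| .$$

*Let $\mathscr H$ satisfy (C.1), with $\lambda[\Lambda_n](\bar h^2)\le\delta^2$ for all $h\in\mathscr H$. Then, for every $x>0$,*

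$$\mathbb P\Big(\sup_{h\in\mathscr H}|\nu_n^{\otimes m}h|>x\Big)\le\frac{C\,(\omega(\delta)+\varepsilon_n)}{x}+\varepsilon_n .$$

*The constant $C$ and the sequence $\varepsilon_n\to0$ depend only on $\beta,Q,m,A,v$.*

**Remark 3.2.** Replace $Z_i$ by $(Z_i,i)$. The kernels may then be multiplied by any deterministic weight $w(i_1,\dots,i_m)\in[-1,1]$, without changing $A$, $v$ or $\delta$.

## 4. Uniform limit theorems

### 4.1. The sequential V-process

Return to the stationary case. Put

$$\Lambda=\sum_{k\in\mathbb Z}(F\otimes F)\cdot|P_{0k}-P\otimes P|,\qquad\lambda=\lambda[\Lambda],\qquad\|h\|_\lambda^2=\lambda(\bar h^2).$$

These measures are finite under (C.2), by (8.1) below. Let $\mathbb K_t(f)$, for $t\in[0,1]$ and $f/F$ bounded, be the centered Gaussian process with

$$\mathbb E\,\mathbb K_s(f)\mathbb K_t(f')=(s\wedge t)\sum_{k\in\mathbb Z}\operatorname{Cov}\big(f(Z_0),f'(Z_k)\big).$$

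For $h=f_1\otimes\cdots\otimes f_m$, with each $f_u/F$ bounded, define

$$\mathbb V(\mathbf t,h)=\prod_{u=1}^m\mathbb K_{t_u}(f_u),\qquad \mathbb W(h)=\sum_\sigma(-1)^{|\sigma|}\prod_{\{u,u'\}\in\sigma}\operatorname{Cov}_P(f_u,f_{u'})\prod_{u\notin\bigcup\sigma}\mathbb K_1(f_u).$$

Extend both maps linearly to finite sums of such kernels, which we call *elementary*. We show in Section 8.3 that

$$\mathbb E\,\mathbb V(\mathbf t,h)^2+\mathbb E\,\mathbb W(h)^2\le C\|h\|_\lambda^2. \tag{4.1}$$

Both maps are therefore well defined, and they extend by continuity to all measurable $h$ with $\bar h$ bounded. Their values lie in the sum of the Wiener chaoses of orders $m,m-2,\dots$ generated by $\mathbb K$.

**Theorem 4.1.** *Under (C.1) and (C.2), $V_n$ converges weakly to $\mathbb V$ in $\ell_\infty([0,1]^m\times\mathscr H)$. The limit has a version whose paths are bounded and uniformly continuous for $|\mathbf t-\mathbf t'|+\|h-h'\|_\lambda$.*

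### 4.2. U-processes

**Theorem 4.2.** *Under (C.1) and (C.2), $W_n$ converges weakly to $\mathbb W$ in $\ell_\infty(\mathscr H)$. The limit has a version whose paths are bounded and uniformly continuous for $\|\cdot\|_\lambda$. The convergence is joint with that of Theorem 4.1. It is also joint over finitely many classes, possibly of different orders, with the same $F$.*

For symmetric $h$, let

$$\pi_ph(z_1,\dots,z_p)=\big((\delta_{z_1}-P)\otimes\cdots\otimes(\delta_{z_p}-P)\otimes P^{m-p}\big)h .$$

Hoeffding's decomposition is the algebraic identity $U_n(h)=P^mh+\sum_{p=1}^m\binom mpU_n(\pi_ph)$.

**Corollary 4.3.** *Let $\mathscr H$ consist of symmetric kernels, and assume (C.1) and (C.2). Then, jointly for $p=1,\dots,m$,*

$$\big\{n^{p/2}U_n(\pi_ph)\big\}_{h\in\mathscr H}\ \xrightarrow{\ w\ }\ \big\{\mathbb W(P^{m-p}h)\big\}_{h\in\mathscr H}.$$

*In particular, the error of the linear approximation to $U_n(h)-P^mh$ is $O_{\mathbb P}(1/n)$, uniformly over $\mathscr H$.*

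### 4.3. Optimality of the condition

**Theorem 4.4.** *Let $b(k)\downarrow0$ with $b(0)=1$. Let $Q\ge1$ be nonincreasing and square integrable on $(0,1)$, and suppose that $\sum_k\int_0^{b(k)}Q^2=\infty$. There is a centered stationary real sequence with the following properties.*

- *Its coefficients satisfy $\beta(k)\le b(k)$ for all $k$.*
- *The quantile function of $1\vee|Z_0|$ is at most $Q$.*
- *For every $m\ge1$ and the canonical kernel $h=z_1\cdots z_m$, neither $\nu_n^{\otimes m}h$ nor $W_n(h)$ is tight.*

For $m=1$, examples of this kind appear in [6, 11]. We give a short construction for completeness.

**Remark 4.5.** Strong mixing cannot replace absolute regularity, even at a geometric rate. Take the stationary solution in $C[0,1]$ of $Z_{i+1}=\rho Z_i+\sqrt{1-\rho^2}\,B_{i+1}$, where $0<\rho<1$ and the $B_i$ are independent Brownian motions. Its maximal correlation coefficient at lag $k$ is $\rho^k$. Let $h(z,z')$ indicate that the dyadic quadratic covariation of $z$ and $z'$ exists and is nonzero. Then $P^2h=0$, while $U_n(h)=1$ almost surely.

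## 5. Some potential applications

### 5.1. kNN conditional U-processes

Let $Z_i=(X_i,Y_i)$, where $X_i$ takes values in a Polish space with metric $d$. Fix $x$ and assume that $\phi(r)=\mathbb P(d(X_0,x)\le r)$ is continuous. Let $H_{n,k}$ be the $k$-th smallest of the distances $d(X_i,x)$. Let $\widehat r_{n,k}(\varphi)$ be the average of $\varphi(Y_{i_1},\dots,Y_{i_m})$ over the tuples in $I_n^m$ whose covariates all lie within distance $H_{n,k}$ of $x$.

**Corollary 5.1.** *Let a class $\mathscr F$ of kernels of the responses satisfy (C.1), and assume (C.2). Suppose that each $\varphi\in\mathscr F$ has conditional mean zero given $X_0$ in each variable, for all values of the other variables. Put $h_{\varphi,u}=\varphi(y_1,\dots,y_m)\prod_j\mathbf 1\{\phi(d(x_j,x))\le u\}$. Then, for each $\alpha>0$ and with $k=\lceil un\rceil$,*

$$\big\{k^{m/2}\,\widehat r_{n,k}(\varphi)\big\}\ \xrightarrow{\ w\ }\ \big\{u^{-m/2}\,\mathbb W(h_{\varphi,u})\big\}\quad\text{in }\ell_\infty([\alpha,1]\times\mathscr F).$$

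This gives the null limit of conditional goodness-of-fit statistics that are maximized over $\varphi$ and over $k\ge\alpha n$. No factorization of small-ball probabilities is needed.

### 5.2. Tests with discontinuous kernels

Let $h$ be bounded, symmetric and measurable, with $\pi_1h=0$ almost everywhere. If $\sum_k\beta(k)<\infty$, Corollary 4.3 gives

$$n\,(U_n(h)-P^mh)\ \xrightarrow{\ d\ }\ \tbinom m2\,\mathbb W(P^{m-2}h).$$

This applies to degenerate kernels built from ranks, or from comparisons of distances between curves.

### 5.3. Change-point statistics

The CUSUM measure $\nu_{n,t}-n^{-1}\lfloor nt\rfloor\nu_n$ does not involve $P$. Take $m=2$ and assume (C.1) and (C.2). By Theorem 4.1, the tensor square of this measure converges in $\ell_\infty([0,1]\times\mathscr H)$ to $(\mathbb K_t-t\mathbb K_1)^{\otimes2}h$, defined from $\mathbb V$ by bilinearity. The energy statistic in a separable Banach space is the case $h(z,z')=-\|z-z'\|$ and $F(z)=1+\|z\|$.

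## 6. Bootstrap calibration

The limits depend on all lagged covariances, so they have to be estimated. Let $l_n\to\infty$ with $l_n/n\to0$. Let $e_1,e_2,\dots$ be independent symmetric signs, independent of the data. With $P_n$ the empirical measure, put

$$\nu_n^*=n^{-1/2}\sum_{i=1}^ne_{\lceil i/l_n\rceil}(\delta_{Z_i}-P_n).$$

**Theorem 6.1.** *Assume (C.1) and (C.2), and let $1\le p\le m$. Consider the process $(\nu_n^{\otimes p}\otimes P^{m-p})h$. Consider also any fixed number of replicates of $(\nu_n^{*\otimes p}\otimes P_n^{m-p})h$, drawn with independent signs. These processes converge jointly in $\ell_\infty(\mathscr H)$ to independent copies of $\mathbb V(\mathbf 1,P^{m-p}h)$.*

See [7] for the relation between this statement and conditional bootstrap consistency.

## 7. Concluding remarks

For VC-type classes with a product envelope, degenerate U-processes of every order obey their limit theorem under the condition needed for sums.

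Three questions remain open here. We do not treat envelopes that are not products. We do not treat the larger classes allowed by the entropy integrals of [2]. Finally, Corollary 5.1 does not cover $k=o(n)$, where the kernels shrink with $n$.

## 8. Mathematical developments

Constants $C$ may depend on $\beta,Q,m,A,v$. Put $G(x)=\int_0^xQ^2$ and $\gamma(k)=G(\beta(k))$. The function $G$ is concave. The sequence $\gamma$ is nonincreasing and summable, so $k\gamma(k)\to0$.

For any event $\Omega$ we have $\mathbb E[F(Z_i)^2\mathbf 1_\Omega]\le G(\mathbb P(\Omega))$. In the same way,

$$0\le\rho\le2P_i,\quad\|\rho\|\le2x\qquad\Longrightarrow\qquad\rho(F^2)\le2G(x). \tag{8.1}$$

This applies to the marginals of $|P_{ij}-P_i\otimes P_j|$, with $x=\beta(|i-j|)$. By the Cauchy–Schwarz inequality, the $(i,j)$ summand of $\Lambda_n$ has mass at most $2\gamma(|i-j|)/n$. Hence $\|\Lambda_n\|\le C$.

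### 8.1. General lemmas

Put $\tau=n^{-1/10}$. A *factor of size $c$* is a random signed measure $\xi$ of one of three kinds.

- **Fixed.** The measure $\xi$ is nonrandom and $\|\xi\|\le c$. Its *control* is $|\xi|/c$.
- **Fine.** The measure $\xi$ is a sum of at most $n$ independent centered measures $\xi_j$ with $\|\xi_j\|\le c\tau$. Moreover $\sum_j\mathbb E(\xi_jf)^2\le c^2\mu(f^2)$ for all bounded $f$, where the *control* $\mu$ has mass at most $1$.
- **Rough.** The measure $\xi$ is a finite sum of independent centered measures $\xi_j$ with $\sum_j\mathbb E\|\xi_j\|^2\le c^2$.

**Lemma 8.1.** *Let $\xi^1,\dots,\xi^r$, $r\le m$, be independent factors of sizes $c_1,\dots,c_r$ on Polish spaces. Let $\mathscr G$ be a countable class of type $(A,v)$ on the product space. Then*

$$\mathbb E\sup_{g\in\mathscr G}|(\xi^1\otimes\cdots\otimes\xi^r)g|\le Cc_1\cdots c_r .$$

*Suppose that no factor is rough, and that the controls satisfy $(\mu_1\otimes\cdots\otimes\mu_r)(g^2)\le\delta^2$ on $\mathscr G$. Then the right side may be multiplied by $\omega(\delta)+n^{-1/25}$.*

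The next two lemmas hold under the assumptions of Theorem 3.1. For $M\ge1$, write $F_M=F\mathbf 1\{F\le M\}$ and

$$\mu_i^M(z)=F_M(z)\delta_z-F_M\cdot P_i .$$

**Lemma 8.2.** *Let $J$ be an interval of at most $\ell$ indices. For $2\le s\le2m$,*

$$\Big\|\mathbb E\Big(\sum_{i\in J}\mu_i^M(Z_i)\Big)^{\otimes s}\Big\|\le C\ell(\ell M)^{s-2}.$$

*For $s\ge3$, the right side may be multiplied by $\theta(\ell)=\sum_k\gamma(k)\min\{1,(k+1)/\ell\}$, which tends to $0$ as $\ell\to\infty$.*

**Lemma 8.3.** *Cut an interval $J$ of at most $\ell$ indices into consecutive "leaves" of length $L$, the last one possibly shorter. On an enlarged probability space there is a sequence $(Z_i^\circ)_{i\in J}$ with independent leaves, each distributed as the corresponding leaf of $Z$, such that*

$$Y:=\sum_{i\in J}\big(F(Z_i)+F(Z_i^\circ)\big)\mathbf 1\{Z_i\ne Z_i^\circ\}$$

*satisfies $\mathbb EY^2\le C(\ell/L)^2+\ell\,\eta(L)$. Here $\eta$ depends only on $\beta$ and $Q$, and $\eta(L)\to0$ as $L\to\infty$.*

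Several ingredients are borrowed. Goldstein's coupling [17] was applied to empirical processes by Rio [21]. Balancing the block length against a truncation level comes from [11]. Dominating variances by a measure follows Viennet [25]. Lemma 8.2 uses the largest-gap argument of [10, 26]. The proof of Lemma 8.1 uses a variant of the square root trick [15]. Decoupling by random partitions is classical [8].

### 8.2. Proof of Theorem 3.1

We may assume that $\mathscr H$ is countable and that $n$ is large. Replacing $Z_i$ by $(Z_i,i)$, we may regard any function of the indices as a function of the observations. Enlarging $\beta$ while keeping (C.2), we may assume that $\beta(k)>0$ for all $k$.

**Step 1: the scales.** Let $q$ be the least positive integer with $\beta(q)\le\operatorname{Leb}\{Q\ge\sqrt n/q\}$. Then $q\le\lceil\sqrt n\rceil$ and $q\to\infty$. Put

$$M=2\sqrt n/q,\qquad L=\lceil q^{2/3}\rceil,\qquad M'=\min(M,2n^{1/5}).$$

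The definition of $q$ gives $\gamma(q)\ge\beta(q)n/q^2$. Its minimality gives $\mathbb P(F(Z_i)>\sqrt n/(q-1))\le\beta(q-1)$. Therefore

$$\frac nq\,\beta(q)\le q\gamma(q)\to0,\qquad \sqrt n\,\max_iP_i\big(F\mathbf 1\{F>M\}\big)\le(q-1)\gamma(q-1)\to0. \tag{8.2}$$

Since $M'\le M^{2/3}(2n^{1/5})^{1/3}$, we also have $LM'/\sqrt n\le4\tau$.

**Step 2: polarization.** Cut $\{1,\dots,n\}$ into consecutive intervals of length $q$, and color them periodically with $0,\dots,m$. For a set $\mathcal C$ of colors, let $\nu^{\mathcal C}$ be the part of $\nu_n$ coming from indices whose color is not in $\mathcal C$. Every $m$-tuple of indices misses at least one color, so $\sum_{\mathcal C}(-1)^{|\mathcal C|}(\nu^{\mathcal C})^{\otimes m}=0$. Equivalently,

$$\nu_n^{\otimes m}=\sum_{\mathcal C\ne\emptyset}(-1)^{|\mathcal C|+1}(\nu^{\mathcal C})^{\otimes m}.$$

It suffices to bound one term. Choose a color in $\mathcal C$ and delete the indices of that color. What remains are intervals $J_1,\dots,J_N$, called *blocks*. They have length at most $mq$, they are separated by gaps of length $q$, and $N\le2n/q$.

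By (B.1) and (8.2), we may take the blocks to be independent, at a cost $o(1)$ in probability. The other colors in $\mathcal C$ are removed by a weight, as in Remark 3.2. Thus it suffices to bound

$$\sup_{g\in\mathscr G}\Big|\Big(\sum_bS_b\Big)^{\otimes m}g\Big|,\qquad S_b=n^{-1/2}\sum_{i\in J_b}\mu_i^\infty(Z_i),$$

where $\mathscr G$ is of type $(A,v)$ and $\lambda[\Lambda_n](g^2)\le\delta^2$ on $\mathscr G$.

**Step 3: approximation of the blocks.** Apply Lemma 8.3 independently in each block, and put

$$S_b'=n^{-1/2}\sum_{i\in J_b}\mu_i^M(Z_i),\qquad S_b^\circ=n^{-1/2}\sum_{i\in J_b}\mu_i^{M'}(Z_i^\circ).$$

Both measures have norm at most $4m$.

Let $\widetilde S_b=S_b$ if $\|S_b-S_b'\|\le1$, and $\widetilde S_b=S_b'$ otherwise. By (8.2), $\sum_b\mathbb E\|S_b-S_b'\|=o(1)$. Hence $\widetilde S_b=S_b$ for all $b$ with probability $1-o(1)$, and

$$\sum_b\mathbb E\|\widetilde S_b-S_b'\|^2\le\sum_b\mathbb E\|\widetilde S_b-S_b'\|=o(1). \tag{8.3}$$

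Next,

$$\sqrt n\,\|S_b'-S_b^\circ\|\le Y_b+Y_b'+\mathbb EY_b',\qquad Y_b'=\sum_{i\in J_b}(F_M-F_{M'})(Z_i),$$

where $Y_b$ is the variable of Lemma 8.3. That lemma gives $\mathbb EY_b^2=o(q)$.

The variable $Y_b'$ vanishes unless $q<n^{3/10}$ and $M'=2n^{1/5}$. In that case $(\mathbb EY_b')^2\le Cq^2/M'^2=o(q)$. Also, by (8.1) and dominated convergence,

$$\operatorname{Var}Y_b'\le Cq\sum_k\min\big\{\gamma(k),\,G(\operatorname{Leb}\{Q>n^{1/5}\})\big\}=o(q).$$

Since $N\le2n/q$, these bounds and (8.3) give

$$\sum_b\mathbb E\|\widetilde S_b-S_b^\circ\|^2=o(1). \tag{8.4}$$

**Step 4: the factors.** Call a factor *small* if its size is $o(1)$. Call it *principal* if its size is at most $C$ and it is one of the following:

- a fine factor on $\mathcal Z$ with control at most $\Lambda_n^1$;
- a fixed factor on $\mathcal Z^2$ with control at most $\Lambda_n$.

We claim that each of the following sums is a sum of at most three small or principal factors, for every $s\le m$ and every index set $I$.

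*(a) The sum $\sum_{b\in I}R_b^s$, where $R_b^s=\widetilde S_b^{\otimes s}-(S_b^\circ)^{\otimes s}$.*

We have $\|R_b^s\|\le C\|\widetilde S_b-S_b^\circ\|$. By (8.4), the centered sum is a small rough factor.

By (8.3), the mean differs by a measure of norm $o(1)$ from

$$\sum_{b\in I}\big[\mathbb E(S_b')^{\otimes s}-\mathbb E(S_b^\circ)^{\otimes s}\big].$$

This measure vanishes for $s=1$. For $s=2$ its variation is at most $2\Lambda_n$. For $s\ge3$ its norm is at most $C\theta(mq)=o(1)$, by Lemma 8.2. That lemma also applies to $Z^\circ$, since making the leaves independent preserves the bound $\beta(k)$.

*(b) The sum $\sum_{a\in I}\zeta_a^{\otimes s}$, where $a$ runs over leaves and $\zeta_a=n^{-1/2}\sum_{i\in a}\mu_i^{M'}(Z_i^\circ)$.*

The $\zeta_a$ are independent and centered, with $\|\zeta_a\|\le8\tau$. There are at most $Cn/L$ of them. The variation of $\sum_a\mathbb E\zeta_a^{\otimes2}$ is at most $\Lambda_n$, so $\sum_a\mathbb E(\zeta_af)^2\le\Lambda_n^1(f^2)$. For $s=1$ the sum is therefore principal.

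Lemma 8.2 gives $\sum_a\|\mathbb E\zeta_a^{\otimes s}\|\le C\tau^{s-2}$ for $2\le s\le2m$. So the mean is principal for $s=2$ and small for $s\ge3$.

For $s\ge2$ the centered sum is fine, of size $C\tau^{s-1}$. Its control is a multiple of the marginal of $\sum_a|\mathbb E\zeta_a^{\otimes2s}|$ on the first $s$ coordinates. This proves the claim.

**Step 5: decoupling.** Group the $m$ coordinates according to the block they use:

$$\Big(\sum_b\widetilde S_b\Big)^{\otimes m}=\sum_\sigma\ \sum_{(b_B)\text{ distinct}}\ \bigotimes_{B\in\sigma}\Big((S_{b_B}^\circ)^{\otimes|B|}+R_{b_B}^{|B|}\Big).$$

Here $\sigma$ runs over the partitions of $\{1,\dots,m\}$, and each measure acts on the coordinates of its cell $B$. Expand the product. Fix one term, and let $\sigma'\subset\sigma$ be the set of cells that carry $R$.

Give the blocks independent uniform labels in $\sigma'\cup\{0\}$. Let $I_B$ and $I_0$ be the resulting sets of blocks. A tuple of distinct blocks receives prescribed labels with probability $(|\sigma'|+1)^{-|\sigma|}$. So our term is $(|\sigma'|+1)^{|\sigma|}$ times the average, over the labels, of

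$$\Big(\bigotimes_{B\in\sigma'}\sum_{b\in I_B}R_b^{|B|}\Big)\otimes\Big(w\cdot\Big(\sum_{b\in I_0}S_b^\circ\Big)^{\otimes m'}\Big).$$

Here $m'$ is the number of remaining coordinates. The weight $w\in\{0,1\}$ requires two of them to lie in the same block exactly when they lie in the same cell. We absorb $w$ into the kernel.

The measure $\sum_{b\in I_0}S_b^\circ$ is a sum of the $\zeta_a$. Expand its tensor power over partitions in the same way, and label its leaves at random by the cells. This produces tensor products of sums of type (b) over disjoint sets of leaves.

For fixed labels, all the sums in a product are independent. By Step 4, $(\sum_b\widetilde S_b)^{\otimes m}g$ is thus a linear combination of terms

$$(\xi^1\otimes\cdots\otimes\xi^r)(wg),$$

with independent factors that are small or principal. The absolute values of the coefficients sum to at most $C$.

If some factor is small, Lemma 8.1 bounds the expected supremum of the term by $o(1)$. If all factors are principal, the product of their controls is at most $\lambda[\Lambda_n]$. The lemma then gives $C(\omega(\delta)+n^{-1/25})$. Markov's inequality completes the proof. ∎

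### 8.3. Proofs of weak convergence results

**Proof of (4.1).** Let $\Gamma=\sum_k(F\otimes F)\cdot(P_{0k}-P\otimes P)$, so that $|\Gamma|\le\Lambda$. For elementary $h$, Wick's formula writes $\mathbb E\mathbb V(\mathbf t,h)^2$ as a sum over the pairings of $2m$ variables. Each term is an integral of $\bar h(\mathbf z)\bar h(\mathbf z')$ against $\Gamma^{\otimes m}$, with a coefficient in $[0,1]$.

Use $2|\bar h(\mathbf z)\bar h(\mathbf z')|\le\bar h(\mathbf z)^2+\bar h(\mathbf z')^2$. For each pairing, the marginal of $\Lambda^{\otimes m}$ on $\mathbf z$, or on $\mathbf z'$, is at most $C\lambda$. This proves the bound for $\mathbb V$.

Each term of $\mathbb W(h)$ is a variable $\mathbb V(\mathbf 1,\cdot)$ of order $m-2|\sigma|$. Its normalized kernel is obtained by integrating the pairs of $\sigma$ in $\bar h$ against the summand $k=0$ of $\Gamma$. The Cauchy–Schwarz inequality gives the bound for $\mathbb W$. ∎

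**Proof of Theorems 4.1 and 4.2.** Apply Theorem 3.1 to $(Z_i,i/n)$. Write $\mathbf 1_{\mathbf t}=\prod_u\mathbf 1\{s_u\le t_u\}$ for the indicator on the time coordinates. The functions $\bar h\mathbf 1_{\mathbf t}$ and their halved differences form classes of a fixed type $(A',v')$.

The projection of $\lambda[\Lambda_n]$ on $\mathcal Z^m$ is at most $\lambda$. Each of its time marginals gives mass at most $C/n$ to each grid point. Hence

$$\lambda[\Lambda_n]\big((\bar h\mathbf 1_{\mathbf t}-\bar h'\mathbf 1_{\mathbf t'})^2\big)\le2\|h-h'\|_\lambda^2+C\big(|\mathbf t-\mathbf t'|+1/n\big).$$

Theorem 3.1 now gives the asymptotic equicontinuity of $V_n$. Using the weight $\mathbf 1\{\mathbf i\in I_n^m\}$, it gives that of $W_n$. The index sets are totally bounded by (C.1).

It remains to prove finite-dimensional convergence [24, Theorems 1.5.4 and 1.5.7]. Each $\bar h$ can be approximated in $L_2(\lambda)$ by step functions on product partitions with values in $[-1,1]$. Theorem 3.1, applied to the difference, and (4.1) reduce the problem to kernels $h=f_1\otimes\cdots\otimes f_m$.

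For such kernels, the convergence of $V_n$ follows from (B.4). For $W_n$, inclusion–exclusion over partitions gives

$$W_n(h)=\sum_\sigma\prod_{B\in\sigma}\Big[(-1)^{|B|-1}(|B|-1)!\;n^{-|B|/2}\sum_{i=1}^n\prod_{u\in B}\big(f_u(Z_i)-Pf_u\big)\Big].$$

A singleton contributes $\nu_nf_u$. A pair contributes $-\operatorname{Cov}_P(f_u,f_{u'})$ in the limit, by the ergodic theorem. A larger cell contributes $o_{\mathbb P}(1)$, because $PF^2<\infty$ implies $\max_{i\le n}F(Z_i)=o_{\mathbb P}(\sqrt n)$.

All the limits are built from the same $\mathbb K$, which gives the joint convergence. ∎

**Proof of Corollary 4.3.** By Jensen's inequality, the kernels $P^{m-p}h/(PF)^{m-p}$ satisfy (C.1) with order $p$. Moreover,

$$W_n(P^{m-p}h)=n^{-p/2}\frac{n!}{(n-p)!}\,U_n(\pi_ph).$$

Apply Theorem 4.2. ∎

**Proof of Corollary 5.1.** The variables $\chi_i=\phi(d(X_i,x))$ are uniform on $[0,1]$. Almost surely, the $k$-th neighborhood is $\{i:\chi_i\le\chi_{(k)}\}$. Let $K_k$ be its cardinality. By the ergodic Glivenko–Cantelli theorem, both $\chi_{(k)}-k/n$ and $(K_k-k)/n$ tend to zero uniformly in $k$.

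The kernels $h_{\varphi,u}$ are canonical and satisfy (C.1). We have

$$\widehat r_{n,k}(\varphi)=\frac{n^{m/2}\,W_n(h_{\varphi,\chi_{(k)}})}{K_k(K_k-1)\cdots(K_k-m+1)}.$$

For $u<u'$, we have $\|h_{\varphi,u}-h_{\varphi,u'}\|_\lambda^2\le C\Lambda^1(u<\chi\le u')$. The measure $\Lambda^1$ is finite and absolutely continuous with respect to $P$. So this bound tends to zero uniformly as $u'-u\to0$. Theorem 4.2 and asymptotic equicontinuity give the result. ∎

### 8.4. Proof of Theorem 4.4

For $u\in(0,1/2)$, let $t(u)=\#\{k\ge0:b(k)>2u\}$. Take a Poisson process on $\mathbb Z\times(0,1/2)$ with intensity $du/t(u)$ at each integer. A point $(i,u)$ represents the interval $[i,i+t(u))$ with *mark* $u$. Give each interval an independent symmetric sign.

Among the intervals covering $j$, select the one with the smallest mark $u$, and let $Z_j$ be its sign times $Q(u)$. If no interval covers $j$, put $Z_j=0$. The sequence is stationary and symmetric.

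The expected number of intervals covering $0$ with mark below $u$ is $u$. This gives the bound on the quantile function.

The past $(Z_j)_{j\le0}$ and the future $(Z_j)_{j\ge k}$ are linked only through the intervals containing both $0$ and $k$. Their expected number is at most $\operatorname{Leb}\{t>k\}=b(k)/2$. Replacing them by an independent copy when forming the future shows that $\beta(k)\le b(k)$.

Conditionally on the marked intervals, $\sum_{j\le n}Z_j$ is a Rademacher sum. Let $s_n^2$ be its conditional variance.

For an interval of mark $u$, the expected number of intervals of smaller mark that meet it is at most $2u\le1$. With probability at least $e^{-1}$ it is therefore selected at all of its points, and its coefficient is then $t(u)Q(u)$. Apply the ergodic theorem to the intervals with marks above $\varepsilon$, and let $\varepsilon\to0$. Almost surely,

$$\liminf_n\frac{s_n^2}{n}\ge e^{-1}\int_0^{1/2}t(u)Q^2(u)\,du=e^{-1}\sum_kG\big(b(k)/2\big)=\infty .$$

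By the Paley–Zygmund inequality, the square of the sum is at least $s_n^2/2$ with conditional probability at least $1/12$. So $T_n=n^{-1/2}\sum_{j\le n}Z_j$ is not tight, and neither is $\nu_n^{\otimes m}h=T_n^m$.

The partition formula of Section 8.3 shows that $W_n(h)$ is a monic polynomial of degree $m$ in $T_n$, with tight coefficients. Hence it is not tight either. ∎

### 8.5. Proof of Theorem 6.1

Put $w_i=e_{\lceil i/l_n\rceil}$, $\bar w=n^{-1}\sum_iw_i$ and $\nu_n^w=n^{-1/2}\sum_iw_i(\delta_{Z_i}-P)$. Then

$$\nu_n^*=\nu_n^w-\bar w\,\nu_n,\qquad P_n=P+n^{-1/2}\nu_n,\qquad\mathbb E\bar w^2\le l_n/n\to0 .$$

Condition on the signs and use Remark 3.2. Every tensor product of the measures $\nu_n^w$, $\nu_n$ and $P$ is then $O_{\mathbb P}(1)$, uniformly over $\mathscr H$. The bootstrap process therefore equals $(\nu_n^w)^{\otimes p}(P^{m-p}h)+o_{\mathbb P}(1)$, uniformly.

The same remark gives asymptotic equicontinuity and the reduction to elementary kernels. It remains to treat $\nu_n^wf$, where $f/F$ is bounded.

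Let $T_b$ be the sum of $f(Z_i)-Pf$ over the $b$-th complete block of length $l_n$. The incomplete block is negligible. Put $\sigma^2=\mathbb E\mathbb K_1(f)^2$. By (B.4), $T_1/\sqrt{l_n}$ converges in law to $N(0,\sigma^2)$. Its variance also converges to $\sigma^2$, so the variables $T_1^2/l_n$ are uniformly integrable.

After truncation at a level $c$, the variables $T_b^2/l_n$ have covariances at most $c^2\beta(|b-b'|)$ in absolute value. Since $n/l_n\to\infty$, it follows that, in probability,

$$n^{-1}\sum_bT_b^2\to\sigma^2,\qquad n^{-1}\max_bT_b^2\to0 .$$

So the conditional characteristic function of $\nu_n^wf$, given the data, converges in probability to that of $N(0,\sigma^2)$. This limit is nonrandom, and the replicates are conditionally independent. The Cramér–Wold device gives the joint convergence to independent copies. ∎

## A. Proofs of lemmas

### Proof of Lemma 8.1

Normalize all sizes to $1$. We use repeatedly the Cauchy–Schwarz bound

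$$(\xi f)^2\le\|\xi\|\;|\xi|(f^2). \tag{A.1}$$

**A domination estimate.** Let $\xi^1,\dots,\xi^r$ be independent fine factors, and let $\pi$ be a subprobability measure on an auxiliary space. For $g$ in a countable class of type $(A,v)$, put

$$D_\pi(g)=\sum_{j_1,\dots,j_r}\int\big[(\xi^1_{j_1}\otimes\cdots\otimes\xi^r_{j_r})\,g(x,\cdot)\big]^2\,\pi(dx),$$

$$\Delta_\pi=\sup_g\big[D_\pi(g)-(\pi\otimes\mu_1\otimes\cdots\otimes\mu_r)(g^2)\big]_+ .$$

By (A.1), there is a random subprobability measure $\widehat\pi$ such that

$$D_\pi(g)\le n^r\,\widehat\pi(g^2)\quad\text{for all bounded }g. \tag{A.2}$$

We claim that for every $p\ge1$, uniformly in $\pi$,

$$\|\Delta_\pi\|_p\le C_p\,n^{-1/12}. \tag{A.3}$$

We argue by induction on $r$. The case $r=0$ is trivial. Let primes denote the same quantities for the first $r-1$ factors, with the last coordinate joined to the auxiliary space.

Write $D_\pi=\sum_jd_j$, where $d_j$ collects the terms with $j_r=j$. Let $\mathbb E_r$ denote integration over $\xi^r$ only. The variance condition and (A.1) give

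$$\sum_j\mathbb E_rd_j(g)\le D'_{\pi\otimes\mu_r}(g),\qquad d_j(g)\le\tau^2D'_{\pi\otimes|\xi_j^r|/\tau}(g).$$

Condition on $\xi_j^r$ and use the induction hypothesis. This gives $\|\sup_gd_j(g)\|_p\le C_p\tau^2$ for all $p$. Put $d^*=\max_j\sup_gd_j(g)$. Using an exponent of at least $100$, we get $\|d^*\|_p\le C_pn^{1/100}\tau^2$.

Let $\Phi=\sup_g|\sum_j(d_j-\mathbb E_rd_j)(g)|$, a bounded variable. Then

$$\Delta_\pi\le\Phi+\Delta'_{\pi\otimes\mu_r},\qquad\sup_gD_\pi(g)\le1+\Phi+\Delta'_{\pi\otimes\mu_r}.$$

Symmetrize $\Phi$ with independent signs, conditionally on the first $r-1$ factors. By (A.2),

$$\sum_j|d_j(g)-d_j(g')|\le D_\pi(g-g')^{1/2}D_\pi(g+g')^{1/2}\le2n^r\|g-g'\|_{L_2(\widehat\pi)} .$$

Up to an error $2/n$, the symmetrized supremum is thus a maximum over at most $(An^{r+1})^v$ functions. We also have $\sum_jd_j(g)^2\le d^*D_\pi(g)$. The subgaussian maximal inequality and the Cauchy–Schwarz inequality yield

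$$\|\Phi\|_p\le C_p\sqrt{\log n}\;\|d^*\|_p^{1/2}\big(1+\|\Phi\|_p\big)^{1/2}+4/n .$$

Since $\sqrt{\log n}\,\|d^*\|_p^{1/2}\le C_pn^{-1/12}$, it follows that $\|\Phi\|_p\le C_pn^{-1/12}$. This proves (A.3).

**Chaining.** Return to the factors of the lemma, and symmetrize each random factor in turn. Conditionally on all the $\xi_j^u$, we obtain a Rademacher chaos indexed by $\mathscr G$.

For each rough factor, put $\kappa_u=\sum_j\|\xi_j^u\|^2$ and $\pi_u=\kappa_u^{-1}\sum_j\|\xi_j^u\|\,|\xi_j^u|$. Let $\kappa$ be the product of the $\kappa_u$, so that $\mathbb E\kappa\le1$. The chaos vanishes when $\kappa=0$. Let $\pi$ be the product of the $\pi_u$ and of the controls of the fixed factors.

By (A.1), the conditional $L_2$ norm of the chaos at $g$ is at most $\sqrt{\kappa D_\pi(g)}$, where $D_\pi$ is formed from the fine factors. Conditionally on the rough factors, apply (A.3) to the class $\mathscr G\cup\frac12(\mathscr G-\mathscr G)$. Call the resulting variable $\Delta$. We may assume $\delta\le1$, and for the first assertion of the lemma we take $\delta=1$.

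Let $N(x)$ be the covering number of $\mathscr G$ for the seminorm $D_\pi^{1/2}$. We have three bounds.

- The radius of $\mathscr G$ is at most $\delta+\sqrt\Delta$.
- If $x\ge4\sqrt\Delta$, then $\log N(x)\le C(1+\log_+(1/x))$, by the definition of $\Delta$.
- For all $x>0$, $\log N(x)\le C(\log n+\log_+(1/x))$, by (A.2).

If $4\sqrt\Delta\le x\le\delta+\sqrt\Delta$, then $x\le2\delta$. By (B.3), the conditional expected supremum of the chaos is therefore at most

$$C\sqrt\kappa\,\Big(\omega(\delta)+(\sqrt\Delta+1/n)(\log n)^{m/2}\Big).$$

Take expectations, first over the fine factors and then over the rough ones. By (A.3), the result is at most $C(\omega(\delta)+n^{-1/25})$. ∎

### Proof of Lemma 8.2

Let $A_s$ be the sum of $\|\mathbb E\bigotimes_u\mu^M_{i_u}(Z_{i_u})\|$ over $i_1\le\dots\le i_s$ in $J$. The norm in the lemma is at most $s!A_s$, and $A_1=0$.

Split a tuple at a largest gap, of size $k$. Let $\rho$ be the variation of the difference between the joint law of the two parts and the product of their laws. It has mass at most $2\beta(k)$, and its one-dimensional marginals are at most $2P_{i_u}$. By (8.1), factorizing the expectation changes it in norm by at most

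$$\int\prod_{u=1}^s\big(F_M(z_u)+P_{i_u}F_M\big)\,d\rho\le CM^{s-2}\gamma(k).$$

At most $s\ell(k+1)^{s-2}$ tuples have largest gap $k$. Hence

$$A_s\le\sum_{r=2}^{s-2}A_rA_{s-r}+C\ell M^{s-2}\sum_{k<\ell}(k+1)^{s-2}\gamma(k).$$

This gives $A_2\le C\ell$. For $s\ge3$, the last term is at most $C\ell(\ell M)^{s-2}\theta(\ell)$. By induction, each product is at most $C\ell^2(\ell M)^{s-4}$. This obeys the same bound, because $M\ge1$ and $\theta(\ell)\ge1/\ell$. ∎

### Proof of Lemma 8.3

**Construction.** For $s\in\{L,2L,4L,\dots\}$, cut $J$ into consecutive groups of length $s$, the last one possibly shorter. We construct sequences $Z^{(s)}$ whose $s$-groups are independent and have their original laws. Start with $Z^{(s)}=Z$ for $s\ge\ell$.

Call a $2s$-group that contains two $s$-groups a *node at level $s$*. There are at most $K_s=\ell/s$ such nodes. Within a node, let $\mathbf x$ be the left group and let $y_1,y_2,\dots$ be the right group, continued by a dummy symbol.

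Apply (B.2) to the sequence $((\mathbf x,y_k))_{k\ge1}$, under the joint law and under the product law of the two groups. Do this independently in each node. Far enough along, the tail of this sequence contains only $\mathbf x$, whose law is the same in both cases. So the left group is unchanged.

This defines $Z^{(s)}$ from $Z^{(2s)}$. In node $a$, only the first $T_a\le s$ coordinates of the right group can change, and $\mathbb P(T_a\ge k)\le\beta(k)$. Put $Z^\circ=Z^{(L)}$.

Let $Y_a$ be the sum of $F$ over the old and new values of these $T_a$ coordinates. Then $Y\le\sum_aY_a$ and $\mathbb EY_a\le2\sum_k\gamma(k)$. At each level, the $Y_a$ are independent.

**Reduction to one node per level.** Let $Y_s^*$ be the largest $Y_a$ at level $s$, attained at a node $a^*$. For nonnegative numbers,

$$\Big(\sum_aY_a-\max_aY_a\Big)^2\le\sum_{a\ne a'}Y_aY_{a'}.$$

By independence, the other nodes of level $s$ contribute at most $CK_s$ in $L_2$ norm. Summed over the levels, this is at most $C\ell/L$. It remains to bound $\mathbb E(\sum_sY_s^*)^2$.

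**Almost orthogonality.** Write $Y_s^*=\sum_tY_{s,t}$, where $t\in\{1,2,4,\dots\}$ and $t\le s$. The term $Y_{s,t}$ collects the positions $k\in[t,2t)$ of the node $a^*$. Put $c_t=t\gamma(t)$. By Cauchy condensation, $\sum_tc_t<\infty$.

For any event $\Omega$, the Cauchy–Schwarz inequality gives

$$\mathbb E[Y_{s,t}^2\mathbf 1_\Omega]\le4t^2\sum_aG\big(\mathbb P(\Omega,\ a^*=a,\ T_a\ge t)\big).$$

Using first $\mathbb P(T_a\ge t)\le\beta(t)$ and then the concavity of $G$, we obtain

$$\mathbb EY_{s,t}^2\le4\ell\,\frac ts\,c_t,\qquad\mathbb E[Y_{s,t}^2\mathbf 1_\Omega]\le4t^2K_s\,G\big(\mathbb P(\Omega)/K_s\big). \tag{A.4}$$

Fix $(s',t')$ and $t\le t'$. The variable $Y_{s',t'}$ vanishes outside an event of probability at most $K_{s'}\beta(t')$. For $s\le s'$, apply the second bound in (A.4) to that event. This gives

$$\mathbb EY_{s,t}Y_{s',t'}\le4\ell\,\sqrt{t/s}\,\sqrt{t'/s'}\,\sqrt{t/t'}\;c_{t'} .$$

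For $s>s'$, the first bound gives

$$\mathbb EY_{s,t}Y_{s',t'}\le4\ell\,\sqrt{t/s}\,\sqrt{t'/s'}\,\sqrt{c_tc_{t'}} .$$

In the first case, sum over $s\ge t$. In the second, sum over $s>s'\ge t'$. Then sum over $s'\ge\max(t',L)$. The result is

$$\mathbb E\Big(\sum_sY_s^*\Big)^2\le C\ell\sum_{t\le t'}\sqrt{t/t'}\,(c_t+c_{t'})\min\big\{1,\sqrt{t'/L}\big\}.$$

Without the minimum, the double series converges, since $t$ and $t'$ are dyadic and $\sum_tc_t<\infty$. With the minimum, it tends to zero as $L\to\infty$, by dominated convergence. ∎

## B. Auxiliary results

**(B.1) Independent blocks** [14]. Suppose that $N$ blocks of a sequence are separated by lags of at least $q$. Then their joint law and the product of their laws differ by at most $(N-1)\beta(q)$ on every event.

**(B.2) Maximal coupling** [17]. Any two laws of sequences in a Polish space admit a coupling $(\xi,\xi')$ with the following property. For every $k$, the probability that $\xi_j\ne\xi_j'$ for some $j\ge k$ equals $\frac12\|\mathcal L((\xi_j)_{j\ge k})-\mathcal L((\xi_j')_{j\ge k})\|$.

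**(B.3) Entropy bound for chaos** [8, Section 5.1]. Let $X(g)$ be a homogeneous Rademacher chaos of degree at most $m$. Suppose that it is linear in $g$ and that $\|X(g)\|_2\le d(g)$ for a seminorm $d$. If a countable class $\mathscr G$ has covering numbers $N(x)$ for $d$, then

$$\mathbb E\sup_{g\in\mathscr G}|X(g)|\le C_m\int_0^{\sup_{\mathscr G}d}\big(1+\log N(x)\big)^{m/2}\,dx .$$

**(B.4) Central limit theorem** [11]. Assume (C.2) and let $f/F$ be bounded. Then $\nu_nf$ converges in law to $N(0,\mathbb E\mathbb K_1(f)^2)$. Increments over disjoint time intervals are asymptotically independent, by mixing. The Cramér–Wold device therefore shows that the finite-dimensional distributions of $(\nu_{n,t}f)_{t,f}$ converge to those of $\mathbb K$.
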